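# Short Convergence Proof for the Modified Armijo Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi and Shen proved that descent methods with their modified Armijo rule satisfy the Zoutendijk condition if the objective function is bounded below, its gradient is Lipschitz continuous on an open convex set containing the initial level set, and the Lipschitz estimates used by the rule are bounded. We give a short proof with the same decrease constant, using Lipschitz continuity only on the level set. The proof minimizes one function of one variable over an interval. It needs no quadratic upper bound, no mean-value theorem, and no distinction between iterations with and without backtracking. The same lemma yields their convergence theorem for uniformly continuous gradients. Under the angle property, it also yields their linear rate for iterates converging to a stationary point with positive-definite Hessian.

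**Key Words.** Unconstrained optimization, Armijo rule, Zoutendijk condition, global convergence, convergence rate.

## 1. Introduction

Consider the minimization of a continuously differentiable function $f:R^n\to R$ by an iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad k=1,2,\ldots. \tag{1}$$

Write $g=\nabla f$, $g_k=g(x_k)$, and $f_k=f(x_k)$. The directions are required to satisfy $g_k^Td_k<0$. Thus, the unit direction and the rate of descent along it are

$$u_k=d_k/\|d_k\|,\qquad \gamma_k=-g_k^Tu_k>0. \tag{2}$$

The usual goal in the analysis of a stepsize rule is the Zoutendijk condition $\sum_k\gamma_k^2<+\infty$ (Refs. 1–2). It forces $g_k\to0$ whenever the directions have the angle property

$$\gamma_k\ge\eta_0\|g_k\|,\qquad\text{with a fixed }\eta_0\in(0,1]. \tag{3}$$

Shi and Shen (Ref. 3) relaxed the Armijo rule (Ref. 4) by a quadratic term. Their main result, Theorem 3.1 of Ref. 3, is the Zoutendijk condition for the relaxed rule. Two arguments are commonly used for results of this kind.

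(a) **Mean-Value Argument.** The iterations are divided according to whether the first trial step is accepted. If it is not, the mean-value theorem is applied to the last rejected step. This is the method of Ref. 3; see also Refs. 5–6.

(b) **Quadratic-Bound Argument.** A quadratic upper bound on $f$ is derived from the Lipschitz condition and solved for an interval of acceptable steps. The accepted step is then either the first trial step or at least a fixed fraction of the length of that interval. This is the shortest earlier argument that we know; see Ref. 7 and Lemma 7 of Ref. 8.

Both arguments use the Lipschitz condition at points that are not yet known to lie in the level set. Hence, when this condition is not global, they need a further step to locate those points.

In this paper, we replace the estimate and the location step by one observation. A minimizer of the Armijo residual over an interval $[0,t]$ automatically gives a point of the level set. For small $t$, the derivative there is negative, so the minimizer is $t$ itself and the step $t$ is acceptable.

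The ingredients are classical. Bounding the step from below and summing the decreases is common to all the proofs above. Stepsize analysis with assumptions on the level set goes back at least to Ortega and Rheinboldt (Ref. 9, Chapter 14) and to Warth and Werner (Ref. 10). Minimizing a function plus a linear term is the device in the standard proof of the Darboux theorem (Ref. 11, Theorem 5.12). Our contribution is the short proof obtained by combining these ideas.

Section 2 states the rule. Global convergence is proved in Section 3 and the linear rate in Section 4. Section 5 compares the proof with the earlier ones, and Section 6 concludes.

## 2. Inexact Line-Search Rule

Let $\Omega=\{x\in R^n\mid f(x)\le f_1\}$. We use the following assumptions.

(H1) $f$ is bounded below on $\Omega$. We put $\Delta=f_1-\inf_\Omega f$.

(H2) There is $L>0$ such that $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\Omega$.

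(H2′) $g$ is uniformly continuous on $\Omega$.

In Ref. 3, the last two conditions are imposed on an open convex set $B\supseteq\Omega$, which is a stronger requirement.

**Modified Armijo Rule** (Ref. 3). Fix $\beta\in(0,1)$, $\sigma\in(0,1/2)$, and $\mu\in[0,2)$. Given $L_k>0$, put $s_k=-g_k^Td_k/(L_k\|d_k\|^2)$. The stepsize $\alpha_k$ is the largest of the numbers $\alpha=\beta^js_k$, $j=0,1,\ldots$, for which

$$f(x_k+\alpha d_k)-f_k\le\sigma\alpha\left[g_k^Td_k+(1/2)\alpha\mu L_k\|d_k\|^2\right]. \tag{4}$$

It is convenient to measure a step by its length $t=\alpha\|d_k\|$. The trial lengths are $t=\beta^j\gamma_k/L_k$, and substitution turns (4) into

$$f_k-f(x_k+tu_k)\ge\sigma(1-\mu\beta^j/2)\,\gamma_kt. \tag{5}$$

The coefficient of $\gamma_kt$ in (5) lies between $c$ and $\sigma$, where

$$c=\sigma(1-\mu/2)>0.$$

In particular, $\{f_k\}$ decreases and all iterates belong to $\Omega$. As in Ref. 3, the theorems below concern an infinite sequence $\{x_k\}$ generated by (1) with this rule and with $g_k^Td_k<0$.

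## 3. Global Convergence Analysis

**Lemma 3.1.** Let $0<r\le\gamma_k/L_k$, and suppose that

$$\|g(y)-g_k\|<(1-\sigma)\gamma_k\quad\text{whenever } f(y)\le f_k \text{ and } \|y-x_k\|<r/\beta. \tag{6}$$

Then, $\alpha_k$ exists and $f_k-f_{k+1}\ge cr\gamma_k$.

**Proof.** The trial lengths start at $\gamma_k/L_k\ge r$ and decrease with ratio $\beta$, so one of them, say $t$, lies in $[r,r/\beta)$. Let $\tau$ minimize

$$h(s)=f(x_k+su_k)+\sigma\gamma_ks$$

over $[0,t]$, and put $y=x_k+\tau u_k$. Since $f(y)\le h(\tau)\le h(0)=f_k$ and $\tau<r/\beta$, condition (6) gives

$$h'(\tau)=[g(y)-g_k]^Tu_k-(1-\sigma)\gamma_k<0.$$

A minimizer with negative derivative must be the right endpoint. Hence, $h(t)\le h(0)$, that is, $f_k-f(x_k+tu_k)\ge\sigma\gamma_kt$, and so $t$ satisfies (5). The accepted length is therefore at least $t\ge r$, and (5) at that length gives the assertion. □

**Theorem 3.1.** Suppose that (H1) and (H2) hold and that $0<L_k\le\bar L$ for all $k$. Put $\Lambda=\max\{\bar L,\ L/[\beta(1-\sigma)]\}$. Then,

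$$f_k-f_{k+1}\ge(c/\Lambda)\gamma_k^2,\qquad\forall k, \tag{7}$$

and

$$\sum_{k=1}^\infty\left(g_k^Td_k/\|d_k\|\right)^2\le\Lambda\Delta/c<+\infty. \tag{8}$$

**Proof.** Take $r=\gamma_k/\Lambda\le\gamma_k/L_k$. Every $y$ considered in (6) lies in $\Omega$, so

$$\|g(y)-g_k\|<Lr/\beta\le(1-\sigma)\gamma_k.$$

Lemma 3.1 gives (7), and summation gives (8). □

**Remark 3.1.** The hypothesis in Ref. 3 is $0<L_k\le m_kL$ with $m_k\le M_0$. Thus, Theorem 3.1 of that paper is obtained with $\bar L=M_0L$. For this choice,

$$c/\Lambda=\sigma(1-\mu/2)\min\{1/(M_0L),\ \beta(1-\sigma)/L\},$$

which is exactly the constant in inequality (24) of Ref. 3.

The next result contains Theorem 3.2 of Ref. 3.

**Theorem 3.2.** Suppose that (H1) and (H2′) hold and that $0<L_k\le\bar L$ for all $k$. Then,

$$\lim_{k\to\infty}g_k^Td_k/\|d_k\|=0. \tag{9}$$

**Proof.** Given $\epsilon>0$, use (H2′) to choose $r\in(0,\epsilon/\bar L]$ such that $\|g(y)-g(x)\|<(1-\sigma)\epsilon$ for all $x,y\in\Omega$ with $\|y-x\|<r/\beta$. By Lemma 3.1, each iteration with $\gamma_k\ge\epsilon$ lowers $f$ by at least $cr\epsilon$. There are therefore at most $\Delta/(cr\epsilon)$ such iterations. □

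## 4. Linear Convergence Rate

Section 4 of Ref. 3 assumes that the iterates converge to a stationary point $x^*$ with the following property.

(H3) $f$ is twice continuously differentiable near $x^*$, and $\nabla^2f(x^*)$ is positive definite.

We prove the rate theorem of that section by the standard argument of Polyak (Ref. 12). The bound on $L_k$, which Ref. 3 uses there through its Theorem 3.1, is stated explicitly.

**Theorem 4.1.** Suppose that $x_k\to x^*$, that $g(x^*)=0$, that (H3) and (3) hold, and that $0<L_k\le\bar L$ for all $k$. Then,

$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}<1.$$

**Proof.** Choose an open ball $N$ centered at $x^*$ on which the eigenvalues of $\nabla^2f$ lie in an interval $[m,M]$ with $m>0$. Then, $g$ is Lipschitz continuous on $N$ with constant $M$. Put

$$\Lambda=\max\{\bar L,\ M/[\beta(1-\sigma)]\},\qquad r_k=\gamma_k/\Lambda.$$

Since $\gamma_k\le\|g_k\|\to0$, the ball of radius $r_k/\beta$ about $x_k$ lies in $N$ for all large $k$. For such $k$, condition (6) holds with $r=r_k$, because $Mr_k/\beta\le(1-\sigma)\gamma_k$. By Lemma 3.1 and (3),

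$$f_k-f_{k+1}\ge(c\eta_0^2/\Lambda)\|g_k\|^2. \tag{10}$$

For $x,z\in N$, the Taylor formula gives

$$f(z)\ge f(x)+g(x)^T(z-x)+(m/2)\|z-x\|^2.$$

Write $f^*=f(x^*)$. Taking $(x,z)=(x^*,x_k)$ and then $(x,z)=(x_k,x^*)$, we obtain

$$(m/2)\|x_k-x^*\|^2\le f_k-f^*\le\|g_k\|^2/(2m). \tag{11}$$

By (10) and (11), for all large $k$,

$$f_{k+1}-f^*\le q(f_k-f^*),\qquad q=1-2mc\eta_0^2/\Lambda.$$

Here, $0<q<1$, since $2c<1$ and $m<\Lambda$. The first inequality in (11) now shows that the upper limit in the theorem is at most $\sqrt q$. □

## 5. Comparison with Earlier Proofs

**5.1. Steps Removed.** The proof of Theorem 3.1 in Ref. 3 splits the iterations into two classes. For the second class, it applies the mean-value theorem to a rejected step, derives a two-sided bound on the stepsize, and bounds a quadratic over the resulting interval. It then merges the constants of the two classes. Theorem 3.2 of Ref. 3 repeats the splitting and adds a subsequence argument by contradiction. None of these steps occurs in Section 3.

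Argument (b) is shorter than argument (a), but it must first establish the quadratic upper bound. Under (H2), it must also show that the segment on which this bound is used stays in $\Omega$. For (H2′), the quadratic bound is unavailable and has to be replaced. In Lemma 3.1, the sign of $h'(\tau)$ takes the place of the quadratic bound, and the inequality $h(\tau)\le h(0)$ locates the only new point at which the gradient is estimated. The two theorems then differ only in the choice of $r$.

**5.2. Location of the Trial Points.** The location step is needed even under the hypotheses of Ref. 3. Let

$$f(x)=x^4,\quad x_1=1,\quad d_1=-1,\quad L_1=1,\quad\beta=1/10.$$

Then, $\Omega=[-1,1]$, and $g$ is Lipschitz continuous on $B=(-3/2,3/2)$ with $L=27$. For all admissible $\sigma$ and $\mu$, the trial point $-3$ is rejected and the next one, $0.6$, is accepted. The mean-value point $\xi$ of the rejected step satisfies $4\xi^3=-20$, so $\xi=-5^{1/3}\notin B$.

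Thus, the Lipschitz hypothesis on $B$ does not by itself justify the estimate following (19) in Ref. 3. This gap can be repaired by an additional argument. In a related analysis, the same difficulty is handled by an extra uniform continuity assumption on a neighborhood of the level set (Ref. 6, Assumption 4.6). In Lemma 3.1, the difficulty does not arise.

## 6. Conclusions

For an objective function bounded below and bounded estimates $L_k$, both global convergence theorems of Shi and Shen follow from one elementary lemma. The required Lipschitz or uniform continuity of the gradient is needed only on the initial level set, and the decrease constant is unchanged. Under the assumptions of Theorem 4.1, the same lemma gives the linear rate. Since the algorithm is that of Ref. 3, we report no numerical experiments.
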